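# Density Constrained Reinforcement Learning Is Consistent Exactly for Resolvent Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask which smoothing kernels can be used in density constrained reinforcement learning (DCRL). On a continuous state space, the algorithm of Qin, Chen and Fan (2021) estimates the state density with a kernel, adds the estimated excess to a Lagrange multiplier, and clips the result at zero. Every kernel gives a consistent density estimator, so the choice looks harmless. We prove that a symmetric kernel makes the algorithm consistent if and only if it is the law of a Lévy process at an independent exponential time. The Laplace kernel on the line qualifies. The Gaussian, spherical and Epanechnikov kernels do not, and in dimension two or more no bounded kernel does.

For each kernel outside the class we construct one strictly feasible problem that defeats the algorithm at all small bandwidths, even with exact subroutines. Every iterate exceeds the density bound by an arbitrary prescribed factor, and the return drops to zero although a nearly maximal return is feasible. For kernels inside the class we give finite-sample guarantees under imperfect policy updates.

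## 1. Introduction

Density constrained reinforcement learning (Qin et al., 2021) maximizes reward subject to a lower and an upper bound on the density of every state. Its algorithm charges a state-dependent toll, solves the resulting unconstrained problem, and raises the toll wherever the density is too high. The convergence analysis of Qin et al. uses the true density. On continuous spaces their implementation uses a kernel density estimate, for which they suggest the Gaussian, spherical and Epanechnikov kernels.

One would expect this substitution to cost a bias that disappears with the bandwidth. However, the toll is *placed* according to the smoothed density and *paid* according to the true one. A policy can put mass on both sides of a point, so that the estimate peaks where the policy itself rarely goes. The toll at that point then falls mainly on competing policies. The longer the infeasible policy is played, the less attractive the feasible alternatives become. Shrinking the bandwidth only moves this behavior to a finer scale.

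We determine which kernels permit this behavior. The answer comes from potential theory, and positive definiteness is not enough to prevent it.

**Contributions.** 1) We characterize the symmetric kernels for which DCRL is consistent (Corollary 1). 2) For every other kernel we give a single instance on which the failure has a fixed size at all small bandwidths (Theorem 2, the main result). 3) We prove finite-sample bounds for the consistent kernels (Theorem 1). 4) We show that, for any kernel, the smoothed density experienced by the agent is asymptotically at most twice the bound on average (Theorem 3).

## 2. Related Work

DCRL builds on constrained Markov decision processes (Altman, 1999). De Cooman and Suykens (2024) place it in a general primal-dual framework, with proofs for finite spaces. Zhang et al. (2023) treat a continuum of constraints by exchange and cooperative stochastic approximation methods. Zhang et al. (2026) observe that generalization between nearby states destabilizes multiplier networks, and prove convergence of an augmented method under exact function approximation. These analyses do not cover a kernel inside the clipped update.

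The closest results are finite-dimensional. Bertsekas (1982) noted that a scaled gradient step followed by Euclidean clipping need not descend. Ross and Bambos (2009) and Ross, Bambos and Michailidis (2011) study schedulers that weight the queue vector by a matrix. They prove maximal throughput for symmetric positive definite matrices with nonpositive off-diagonal entries, and show that definiteness and the sign condition are needed. That matrix plays the role of our inverse smoothing operator. Theorem 1 is a continuum counterpart of their sufficiency theorem, proved by a drift-plus-penalty argument (Neely, 2010). Their counterexamples concern a fixed matrix. Theorem 2 fixes the instance and shows that the failure does not shrink as the smoothing tends to the identity.

Lemma 1 adapts classical ideas: the contraction criterion of Beurling and Deny (1959) and the dispersiveness condition of Phillips (1962); see also Berg and Forst (1975). Our resolvent kernels are the symmetric geometrically infinitely divisible densities (Klebanov et al., 1984). The construction in Theorem 2 also uses the spherical scoring rule (see Gneiting and Raftery, 2007). To our knowledge, neither that theorem nor the resulting characterization has appeared before.

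## 3. Preliminaries

**Markov Decision Processes (MDP).** The state space is a Borel set $S\subseteq\mathbb R^d$, rewards lie in $[0,1]$, and $\gamma\in(0,1)$. We multiply returns and densities by $1-\gamma$:
$$J(\pi)=(1-\gamma)\,\mathbb E\sum_{t\ge0}\gamma^tr_t,\qquad \int_E\rho^\pi=(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathbb P(x_t\in E).$$

**Density Constraints.** An *instance* is an MDP together with bounded Borel functions $0\le\rho_{\min}\le\rho_{\max}$ on $\mathbb R^d$. We assume that every policy has a density $\rho^\pi\le B$, for one constant $B$, and that some policy satisfies $\rho_{\min}\le\rho^\pi\le\rho_{\max}$. The supremum of $J$ over these feasible policies is $J^\star$.

**Kernels.** A *kernel* is an even probability density $K$ on $\mathbb R^d$, with characteristic function $\hat K$. We set $K_h=h^{-d}K(\cdot/h)$ and write $K_hf$ for $K_h*f$. We also write $f_+=\max(f,0)$ and $\langle f,g\rangle=\int fg$. The mean of a periodic function is denoted by $\operatorname{avg}$.

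## 4. Kernels in Density Constrained Reinforcement Learning

We first state the problem and identify the relevant class of kernels. We then prove convergence inside the class and failure outside it. All proofs are in Appendix A.

### 4.1 Problem Statement

**Algorithm 1 (DCRL with a kernel estimate).** Set $\sigma_0=\eta_0=0$. For $k=0,\dots,T-1$:

1. Find a policy $\pi_k$ that maximizes $J(\pi)-\langle\sigma_k-\eta_k,\rho^\pi\rangle$ to within $\epsilon$. Put $\rho_k=\rho^{\pi_k}$.
2. From $N$ fresh independent episodes of $\pi_k$, form
$$\tilde\rho_k(x)=\frac{1-\gamma}N\sum_{i=1}^N\sum_{t\ge0}\gamma^tK_h(x-x_t^i).$$
3. Update
$$\sigma_{k+1}=\big(\sigma_k+\alpha(\tilde\rho_k-K_h\rho_{\max})\big)_+,\qquad \eta_{k+1}=\big(\eta_k+\alpha(K_h\rho_{\min}-\tilde\rho_k)\big)_+.$$

This is the algorithm of Qin et al., with untruncated episodes and with the multipliers stored exactly. We also smooth the thresholds. That changes nothing when they are constant, as they are in our negative result.

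We call an execution a *sampled run*. A *population run of accuracy $\epsilon$* replaces $\tilde\rho_k$ by its mean $K_h\rho_k$, and is *exact* if $\epsilon=0$. Following a uniformly chosen $\pi_k$ for a whole episode gives return $\bar J=\frac1T\sum_kJ(\pi_k)$ and density $\bar\rho=\frac1T\sum_k\rho_k$.

A kernel is **consistent** if, for every instance, every solver in Step 1 and every bounded Borel set $E$, sampled runs satisfy
$$\mathbb E\Big[(J^\star-\bar J)_++\Big(\int_E(\bar\rho-\rho_{\max})\Big)_++\Big(\int_E(\rho_{\min}-\bar\rho)\Big)_+\Big]\longrightarrow0.$$
Here upper limits are taken successively as $N\to\infty$, $\epsilon\to0$, $T\to\infty$, $\alpha\to0$ and $h\to0$. The problem is to determine the consistent kernels.

### 4.2 Resolvent Kernels and Clipping

We call $K$ a **resolvent kernel** if
$$\hat K=\frac1{1+\psi},$$
where, for each $t>0$, $e^{-t\psi}$ is the characteristic function of a symmetric law $\mu_t$. Equivalently, $K=\int_0^\infty e^{-t}\mu_t\,dt$ is the law of a symmetric Lévy process at an independent exponential time.

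For such a kernel define the energy
$$\mathcal E(f,g)=(2\pi)^{-d}\int\hat f\,\overline{\hat g}\,/\hat K_h,\qquad \mathcal E(f)=\mathcal E(f,f).$$
For $f$ of finite energy and $g\in L^2$,
$$\mathcal E(f)\ge\|f\|_2^2,\qquad \mathcal E(f,K_hg)=\langle f,g\rangle.\tag{1}$$

**Lemma 1.**

*(a) If $K$ is a resolvent kernel and $\mathcal E(w)<\infty$, then $\mathcal E(w_+)\le\mathcal E(w_+,w)\le\mathcal E(w)$.*

*(b) If $K$ is not a resolvent kernel, there are $p>0$ and a continuous $p\mathbb Z^d$-periodic function $G$ with*
$$\operatorname{avg}G=0,\qquad \operatorname{avg}\big((KG)_+\,G\big)<0.\tag{2}$$

A density that sits at the bound and oscillates like $G$ generates the toll $(KG)_+$. By (2), it pays less of that toll than a flat density does.

### 4.3 Convergence for Resolvent Kernels

Resolvent kernels may be unbounded, so we measure sampling error by
$$\nu(n)=\inf_{\Lambda>0}\Big\{\sqrt{B\Lambda/n}+B\int_{\{K>\Lambda\}}K\Big\}.$$
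For every kernel, $\nu(n)\to0$ as $n\to\infty$. Put $\bar\epsilon=\epsilon+16\,\alpha T\,\nu(NTh^d)$.

**Lemma 2.** *For any kernel, the policies of a sampled run form a population run of random accuracy $\epsilon'$, with $\mathbb E\epsilon'\le\bar\epsilon$.*

Define the smoothed violation $W\ge0$ by
$$W^2=\|(K_h(\bar\rho-\rho_{\max}))_+\|_2^2+\|(K_h(\rho_{\min}-\bar\rho))_+\|_2^2 .$$

**Theorem 1.** *If $K$ is a resolvent kernel, then on every instance*
$$\mathbb E(J^\star-\bar J)_+\le\bar\epsilon+\tfrac32\alpha B,\qquad \mathbb EW^2\le\frac{2(1+\bar\epsilon)}{\alpha T}+\frac{3B}T.$$
*For population runs the same bounds hold with $\bar\epsilon=\epsilon$.*

**Remark 1.** The theorem needs no strong convexity, strict feasibility, smoothness, or existence of an optimal multiplier. For exact population runs, $\alpha=T^{-1/3}$ makes both the return gap and $W$ of order $T^{-1/3}$, with constants depending only on $B$. At fixed $h$, one episode per iteration suffices if $\alpha T\to\infty$ slowly enough.

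### 4.4 Failure of Every Other Kernel

**Theorem 2.** *Suppose $K$ is not a resolvent kernel, and fix $\gamma\in(0,1)$. There is $\zeta_0>0$ with the following property. For all $\zeta\in(0,\zeta_0]$ and $M\ge2$, there are an instance on $S=[0,1]^d$ with $\rho_{\min}=0$ and $\rho_{\max}=1+\zeta$, a cube $D\subset S$ of volume $\zeta/M^2$, and $h_0>0$, such that:*

*(a) Some policy has density $1$ on $S$ and return $1-5\zeta$.*

*(b) For every $h\in(0,h_0]$, and every $\alpha\in(0,1]$ outside a countable set depending on $h$, every exact population run satisfies*
$$\rho_k\ge M\text{ on }D\quad\text{for all }k,\qquad J(\pi_k)=0\quad\text{for all }k\ge1/(\zeta\alpha).$$

*(c) Fix such $h$ and $\alpha$, and fix $k\ge1/(\zeta\alpha)$. In sampled runs, $J(\pi_k)$ and $(M|D|-\int_D\rho_k)_+$ tend to zero in probability as $N\to\infty$ and $\epsilon\to0$.*

The instance does not depend on $h$, $\alpha$ or $T$, so the algorithm has to find the oscillation of the right scale by itself. The first policy overloads $D$, and the shape of the resulting toll near the boundary of $D$ reveals the bandwidth. A scoring rule then makes the matching oscillation the best response, and (2) keeps it so. The exceptional step sizes are those that produce an exact tie at this switch.

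**Corollary 1.** *A kernel is consistent if and only if it is a resolvent kernel. In particular, the Gaussian kernel and all compactly supported kernels are inconsistent in every dimension. For $d\ge2$, every bounded kernel is inconsistent.*

**Remark 2.** Every iterate in (b) overloads the same cube, so averaging or selecting iterates does not help. There is no conflict with the convergence theorem of Qin et al., which concerns updates that use the true density.

**Remark 3.** The instance is a worst case, and its policies can shape the density at arbitrarily fine scales. The mechanism depends on this. For a constant upper bound alone, formula (3) below shows that a population run is a run of the unsmoothed algorithm with extra error at most $2B\alpha T\sup_\pi\|K_h\rho^\pi-\rho^\pi\|_1$. We make no claim about the benchmarks of Qin et al.

One guarantee holds for all kernels.

**Theorem 3.** *Let $\rho_{\min}=0$ and let $\rho_{\max}=c$ be constant. For every kernel,*
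$$\mathbb E\,\langle K_h\bar\rho,\bar\rho\rangle\le2c+\frac{2(1+\bar\epsilon)}{\alpha T}+\frac BT,$$
*with $\bar\epsilon=\epsilon$ for population runs.*

**Remark 4.** For $L>1$, consider the share of $\bar\rho$ that lies in $\{K_h\bar\rho\ge Lc\}$ in a long population run. For resolvent kernels it is at most $BW^2/((L-1)c)^2$, which tends to zero. For any kernel it is asymptotically at most $2/L$, by Markov's inequality. Theorem 2 with $M=2L$ makes it at least $(1-o(1))\zeta_0/(2L)$ as $h\to0$. The worst-case share is therefore $0$ for resolvent kernels and of exact order $1/L$ for all others.

### 4.5 Computational Approaches

**Changing the Kernel.** Brownian motion gives $\hat K=1/(1+|\xi|^2)$. This kernel is $\frac12e^{-|x|}$ for $d=1$ and $e^{-|x|}/(4\pi|x|)$ for $d=3$.

**Changing the Reward.** One can keep any kernel by charging $K_h(\sigma_k-\eta_k)$ in Step 1. This is ordinary dual ascent for the smoothed constraints, and the proof of Theorem 1 applies with $\mathcal E$ replaced by the $L^2$ inner product.

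**Interpolation.** Qin et al. interpolate the multipliers between sample points. In the instance of Theorem 2, the population multipliers up to time $T$ are equicontinuous for fixed $h$. Interpolation therefore adds to $\epsilon$ an amount that vanishes with the mesh size, and Step 6 of the proof shows that the failure persists.

## 5. Examples

We report no simulations. For the three suggested kernels, (2) can be checked by hand. Take $d=1$.

**Spherical and Epanechnikov Kernels.** On $[-1,1]$, their transforms are $\sin\xi/\xi$ and $3(\sin\xi-\xi\cos\xi)/\xi^3$. These are negative at $\xi=3\pi/2$ and $\xi=2\pi$ respectively. For $G=\cos\xi x$, the second average in (2) is $\hat K(\xi)/4<0$.

**Gaussian Kernel.** Here $\hat K>0$, so one frequency is not enough. For the standard normal kernel take $G=\cos2x-3\cos4x$. Then $KG=e^{-2}(\cos2x-3e^{-6}\cos4x)$, which peaks at $x=0$, where $G=-2$. We have
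$$\operatorname{avg}((\cos y)_+\cos y)=\tfrac14,\qquad \operatorname{avg}((\cos y)_+\cos2y)=\tfrac1{3\pi}.$$
Since $|G|\le4$, it follows that
$$e^2\operatorname{avg}((KG)_+G)\le\tfrac14-\tfrac1\pi+12e^{-6}<-0.03.$$
Clipping creates a second harmonic in the toll. The policy exploits it with an oscillation that the kernel barely registers.

## 6. Conclusion and Future Work

Among symmetric kernels, DCRL is consistent exactly for the resolvents of Lévy processes. With any other kernel, a violating policy can shift its toll onto the feasible policies, at every small bandwidth. We have not treated asymmetric kernels or kernels that take negative values. It also remains open whether the Gaussian kernel fails in the same way under smooth deterministic dynamics.

## A. Proofs of Statements and Theorems

### A.1 Proof of Lemma 1

**(a)** Rescaling preserves resolvent kernels, so take $h=1$. The form
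$$\mathcal E_t(f,g)=\langle f,g\rangle+t^{-1}\langle f-\mu_t*f,g\rangle$$
has Fourier multiplier $1+(1-e^{-t\psi})/t$, which increases to $1+\psi$ as $t\downarrow0$. Write $w=w_+-w_-$. Then
$$\mathcal E_t(w_+,w_-)=-t^{-1}\langle\mu_t*w_+,w_-\rangle\le0,$$
so $\mathcal E_t(w_+)\le\mathcal E_t(w_+,w)$. Cauchy–Schwarz gives $\mathcal E_t(w_+)\le\mathcal E_t(w)$, and then $\mathcal E_t(w_+,w)\le\mathcal E_t(w)$. By monotone convergence $w_+$ has finite energy, and by dominated convergence both inequalities pass to the limit.

**(b)** Suppose no $G$ satisfies (2). We show that $K$ is a resolvent kernel. Put $\Gamma(g)=\langle(Kg)_+,g\rangle$, which is continuous on $L^2$.

Let $g$ be continuous and compactly supported with $\int g=0$, and put $G_p=\sum_{z\in\mathbb Z^d}g(\cdot-pz)$. Then
$$0\le p^d\operatorname{avg}((KG_p)_+G_p)=\langle(KG_p)_+,g\rangle.$$
For large $p$, on the support of $g$, we have $|KG_p-Kg|\le\|g\|_\infty\int_{|y|>p/2}K\to0$. Hence $\Gamma(g)\ge0$. Such $g$ are dense in $L^2(\mathbb R^d)$, so $\Gamma\ge0$ on $L^2$. Since $\Gamma(g)+\Gamma(-g)=\langle Kg,g\rangle$, we get $\hat K\ge0$.

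Fix $\lambda>0$ and $f\le0$ in $L^2$, and let $g=(I+\lambda K)^{-1}f$. Then
$$0\ge\langle f,(Kg)_+\rangle=\Gamma(g)+\lambda\|(Kg)_+\|_2^2,$$
so $Kg\le0$. Thus the Fourier multiplier
$$m_\lambda=\frac{(1+\lambda)\hat K}{1+\lambda\hat K}$$
preserves positivity. It is bounded and continuous, with $m_\lambda(0)=1$.

Applying it to a Gaussian density gives a nonnegative $L^2$ function with transform $m_\lambda e^{-t|\xi|^2}$. Parseval's identity against $e^{-\delta|x|^2}$, with $\delta\downarrow0$, shows that this function has integral $1$. Letting $t\downarrow0$, Lévy's continuity theorem shows that $m_\lambda$ is a characteristic function.

As $\lambda\to\infty$, $m_\lambda$ tends to the indicator of $\{\hat K>0\}$, which equals $1$ near the origin. This limit is therefore a characteristic function, hence continuous. So $\hat K>0$ everywhere, and
$$\lambda(1-m_\lambda)=\frac{\lambda(1-\hat K)}{1+\lambda\hat K}\longrightarrow\psi:=\frac1{\hat K}-1.$$
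Each $e^{-t\lambda(1-m_\lambda)}$ is a compound Poisson characteristic function. Its continuous real limit $e^{-t\psi}$ is therefore the characteristic function of a symmetric law. ∎

### A.2 Proof of Lemma 2

Lindley's recursion $y_0=0$, $y_{k+1}=(y_k+z_k)_+$ has the solution
$$y_k=\max_{0\le j\le k}\sum_{i=j}^{k-1}z_i.\tag{3}$$

Let $\sigma'_k,\eta'_k$ be the population multipliers driven by the policies of the sampled run. Put $Z_k=\sum_{i<k}(\tilde\rho_i-K_h\rho_i)$ and $Z^*=\max_{k\le T}|Z_k|$, pointwise. By (3), both $|\sigma_k-\sigma'_k|$ and $|\eta_k-\eta'_k|$ are at most $2\alpha Z^*$. Hence each $\pi_k$ is optimal for $\sigma'_k,\eta'_k$ to within $\epsilon+8\alpha\sup_\pi\langle Z^*,\rho^\pi\rangle$.

Split $K=K1_{\{K\le\Lambda\}}+K1_{\{K>\Lambda\}}$. Let $Z_1^*$ and $Z_2^*$ be the maxima corresponding to the two parts, so that $Z^*\le Z_1^*+Z_2^*$.

One episode contributes the convolution of the kernel with a probability measure. For the first part, its squared $L^2$ norm is at most $\Lambda h^{-d}$. Doob's $L^2$ inequality at each point, followed by integration, gives $\mathbb E\|Z_1^*\|_2^2\le4T\Lambda h^{-d}/N$. The triangle inequality gives $\|Z_2^*\|_1\le2T\int_{\{K>\Lambda\}}K$.

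Since $\|\rho^\pi\|_2\le\sqrt B$ and $\|\rho^\pi\|_\infty\le B$, optimizing over $\Lambda$ yields $\mathbb E\sup_\pi\langle Z^*,\rho^\pi\rangle\le2T\nu(NTh^d)$. ∎

### A.3 Proof of Theorem 1

The bounds are affine in the accuracy. By Lemma 2 it suffices to prove them for a population run of accuracy $\epsilon$.

Let $f=\sigma_k+\alpha K_h\rho_k$, which has finite energy by induction. First suppose $\rho_{\max}\in L^2$. Lemma 1(a) and (1) give
$$\mathcal E(\sigma_{k+1})\le\mathcal E(\sigma_{k+1},f)-\alpha\langle\sigma_{k+1},\rho_{\max}\rangle.$$
Using $2\mathcal E(\sigma_{k+1},f)\le\mathcal E(\sigma_{k+1})+\mathcal E(f)$, we obtain
$$\mathcal E(\sigma_{k+1})+2\alpha\langle\sigma_{k+1},\rho_{\max}\rangle\le\mathcal E(f)\le\mathcal E(\sigma_k)+2\alpha\langle\sigma_k,\rho_k\rangle+\alpha^2B.\tag{4}$$
For general $\rho_{\max}$, apply this step to $\rho_{\max}1_{\{|x|\le n\}}$. The updated multipliers decrease to $\sigma_{k+1}$, pointwise and in $L^2$. Fatou's lemma, used on the Fourier side for the energy, preserves (4).

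Feasibility gives $\|\rho_{\min}\|_2^2\le B$, so $\|\rho_{\min}-\rho_k\|_2^2\le2B$. By Lemma 1(a),
$$\mathcal E(\eta_{k+1})\le\mathcal E(\eta_k)+2\alpha\langle\eta_k,\rho_{\min}-\rho_k\rangle+2\alpha^2B.\tag{5}$$

Comparing $\pi_k$ with feasible policies in Step 1 gives
$$\langle\sigma_k,\rho_k-\rho_{\max}\rangle+\langle\eta_k,\rho_{\min}-\rho_k\rangle\le J(\pi_k)-J^\star+\epsilon.$$
Sum (4) and (5) over $k<T$, using $\sigma_0=\eta_0=0$ and $\langle\sigma_T,\rho_{\max}\rangle\ge0$. The result is
$$\mathcal E(\sigma_T)+\mathcal E(\eta_T)\le2\alpha T(\bar J-J^\star+\epsilon)+3\alpha^2TB.$$

By (3), $\sigma_T\ge\alpha T(K_h(\bar\rho-\rho_{\max}))_+$, and similarly for $\eta_T$. By (1), the left side is thus at least $\alpha^2T^2W^2$. Its nonnegativity gives the first claim, and $\bar J-J^\star\le1$ gives the second. ∎

### A.4 Proof of Theorem 2

**Step 1: Oscillations at every scale.** Take $G$ from Lemma 1(b), scaled so that $\|G\|_\infty\le\gamma/8$. The map $b\mapsto F_b:=K_bG$ is continuous in the supremum norm for $b>0$. Choose a transcendental $\theta\in(0,1)$, close to $1$, and $\beta_0>0$ such that
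$$\operatorname{avg}((F_b)_+G)\le-\beta_0\qquad\text{for }b\in[\theta^2,\theta^{-1}].$$

Let $Q_n=[0,\frac14]^d$ for even $n$ and $Q_n=[\frac34,1]^d$ for odd $n$. Put
$$Q=Q_0\cup Q_1,\qquad \beta=\beta_0|Q_0|/2,\qquad \zeta_0=\min(\beta/20,\ \gamma/8,\ 4^{-d}).$$
Fix $\zeta\le\zeta_0$ and $M\ge2$, and write $c=1+\zeta$.

Let $\bar G_n$ be the mean of $G(x/\theta^n)$ over $Q_n$, so $\bar G_n\to0$. Define
$$g_n=(G(x/\theta^n)-\bar G_n)1_{Q_n},\qquad \varphi_n=F_{h/\theta^n}(x/\theta^n)1_{Q_n}.$$
Then $\int g_n=0$ and $|g_n|\le\gamma/4$. Call $n$ *tuned* to $h$ if $h/\theta^n\in[\theta^2,\theta^{-1}]$.

We claim that for large $n_0$, all distinct $n,m\ge n_0$, and all $h$ to which $n$ is tuned,
$$\|K_hg_n-\varphi_n\|_1\le\zeta/4,\qquad \langle(\varphi_n)_+,g_n\rangle\le-\beta,\qquad |\langle(\varphi_n)_+,g_m\rangle|\le\zeta.\tag{6}$$

The first quantity is at most
$$|\bar G_n|+\|G\|_\infty\int K_h(y)\,\|1_{Q_n}(\cdot-y)-1_{Q_n}\|_1\,dy.$$
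This tends to zero because $h\le\theta^{n_0-1}$.

In the other two, the subtracted means contribute $o(1)$. The family $\{(F_b)_+:\theta^2\le b\le\theta^{-1}\}$ is compact in the supremum norm. To any given accuracy, we can therefore replace all its members, and $G$, by Fejér means of one degree $R$. If $Q_n\ne Q_m$, the inner product is zero. Otherwise it becomes a finite sum, with bounded coefficients, of integrals over $Q_n$ of exponentials with frequencies
$$(2\pi/p)(\theta^{-n}z+\theta^{-m}z'),\qquad z,z'\in\{-R,\dots,R\}^d,\quad z'\ne0.$$

For $i\ge1$ and any $(z,z')\ne(0,0)$ with entries bounded by $R$, the vector $\theta^{-i}z+z'$ is nonzero by transcendence, and has norm at least $1$ for large $i$. So when $m\ne n$, all frequencies have norm at least a positive constant times $\theta^{-n_0}$. When $m=n$ the same holds, except for the terms with $z=-z'$. Those sum to $|Q_0|$ times the average of the product of the two polynomials. The Riemann–Lebesgue lemma now proves (6).

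**Step 2: Identifying the bandwidth.** Let $D$ be the open cube of volume $\zeta/M^2$ centered in $S$. It has positive distance from $Q$. With $K_0$ the identity, define for $\ell\ge0$
$$\rho_*=(1-M|D|)1_S+M1_D,\qquad f_\ell=(K_\ell\rho_*-c)_+1_D.$$
The functions $f_\ell$ are uniformly bounded and $L^2$-continuous in $\ell$, and $f_0\neq0$. Choose $h_1>0$ so that $\|f_\ell\|_2\ge\|f_0\|_2/2$ for $\ell\le h_1$, and set $u_\ell=f_\ell/\|f_\ell\|_2$.

After decreasing $h_1$, we have
$$u_\ell\ne u_h\qquad\text{whenever }0<h\le h_1\text{ and }0\le\ell\le\theta h.\tag{7}$$
Otherwise there are $h_i\to0$ and $\ell_i$ with $u_{\ell_i}=u_{h_i}$ and $\ell_i/h_i\to\kappa\in[0,\theta]$. These functions are continuous on $D$, and both normalizing constants tend to $\|f_0\|_2$.

Fix $t>0$. Evaluate both functions inside $D$, at distance $th_i$ along the inward normal from the center of a face orthogonal to the first axis. Let $\Phi$ be the distribution function of the first marginal of $K$. It is continuous, and $\Phi(0)=\frac12$. In the limit,
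$$(M\Phi(t)-M|D|-\zeta)_+=(M\Phi(t/\kappa)-M|D|-\zeta)_+,$$
where $\Phi(t/0)=1$. Both arguments are positive, since $M/2\ge1>2\zeta$. So $\Phi(t)=\Phi(t/\kappa)$ for all $t>0$. Iterating gives $\Phi(t)=1$ for all $t>0$, which contradicts continuity at $0$. This proves (7).

Now put
$$w_\ell=\delta\Big(u_\ell-\frac{\int u_\ell}{|Q_0|}1_{Q_0}\Big),\qquad r_1=1-\delta\|f_0\|_2/2,\qquad r_2=0.$$
Choose $\delta>0$ so small that $r_1>0$ and $\|w_\ell\|_\infty\le\zeta/(2M)$ for all $\ell\le h_1$. Note that $\int w_\ell=0$.

Finally, choose $n_0$ so large that (6) holds, that $h_0:=\theta^{n_0}\le h_1$, and that for all $h\le h_0$,
$$MK_h1_D\le\zeta\text{ on }Q,\qquad \|K_h\rho_*-\rho_*\|_1\le\zeta/2.\tag{8}$$

**Step 3: The instance.** Let $I_n=[\theta^{n+1},\theta^n]$, with $I_\infty=\{0\}$ and $g_\infty=0$. The actions are as follows.

| Action $a$ | Reward $r_a$ | Density $\rho_a$ |
|---|---|---|
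| safe | $1-5\zeta$ | $1_S$ |
| $*$ | $1$ | $\rho_*$ |
| $(n,\ell,j)$, with $n_0\le n\le\infty$, $\ell\in I_n$, $j\in\{1,2\}$ | $r_j$ | $\rho_*+jg_n-w_\ell$ |

Each $\rho_a$ is a probability density on $S$ with $1-\gamma\le\rho_a\le M+2$. Every action except the safe one has $\rho_a\ge M$ on $D$.

Identifying $(n,\ell)$ with $(\theta^n,\ell)$ makes the action set compact. The reward is continuous on it. So is $a\mapsto\langle f,\rho_a\rangle$ for each $f\in L^1$, because $g_n\to0$ weak-$*$ in $L^\infty$.

The initial state is uniform on $S$. In any state, action $a$ earns $r_a$ and draws the next state from the density $(\rho_a-(1-\gamma)1_S)/\gamma$. For a policy $\pi$, let $\lambda=(1-\gamma)\sum_t\gamma^t\,\mathbb P(a_t\in\cdot)$. Then
$$J(\pi)=\int r_a\,d\lambda,\qquad \rho^\pi=\int\rho_a\,d\lambda.$$
Always playing the safe action proves (a).

Since $\rho_{\min}=0$, we have $\eta_k=0$. In an exact run, the action law $\lambda_k$ of $\pi_k$ is therefore concentrated on the maximizers of
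$$V_k(a)=r_a-\langle\sigma_k,\rho_a-\rho_*\rangle.$$
Each update changes $\sigma_k$ by at most $2M\alpha$ pointwise. Hence
$$V_k(*)=1,\qquad V_k(\mathrm{safe})\le1-5\zeta+M\int_D\sigma_k\le1-5\zeta+2\zeta\alpha k.\tag{9}$$

**Step 4: The first switch.** Fix $h\in(0,h_0]$ and let $t_h=\|f_0\|_2/(2\|f_h\|_2)\in(0,1]$. Exclude the countably many $\alpha$ for which $t_h/\alpha$ is an integer. Put $\tau=\lceil t_h/\alpha\rceil$, so that $\alpha\tau\le2$.

If only $*$ has been played before iteration $k$, then $\sigma_k=\alpha k(K_h\rho_*-c)_+$. This vanishes on $Q$ by (8), and so
$$V_k(n,\ell,j)=r_j+\delta\alpha k\|f_h\|_2\langle u_h,u_\ell\rangle.$$
For $k>0$, the maximum over $(n,\ell,j)$ is attained exactly when $j=1$ and $u_\ell=u_h$. It is below $1$ when $\alpha k<t_h$ and above $1$ when $\alpha k>t_h$.

By (9) and induction, the run plays only $*$ for $k<\tau$. At iteration $\tau$ it uses only actions $(n,\ell,1)$ with $u_\ell=u_h$. Their common score is $v=\max_aV_\tau(a)>1$.

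Let $\mathcal N$ be the set of $n$ for which $I_n$ contains some $\ell$ with $u_\ell=u_h$. By (7), $\mathcal N$ consists of one finite index or two consecutive ones, and each is tuned to $h$. In particular, the cubes $Q_n$ for $n\in\mathcal N$ are disjoint.

**Step 5: The oscillation persists.** We show by induction that for $k\ge\tau$ only actions $(n,\ell,j)$ with $n\in\mathcal N$ are used. Step 4 gives the case $k=\tau$. Let $k>\tau$, assume the claim for $\tau\le i<k$, and put $s=\alpha(k-\tau)$.

Let $\omega_{i,n}$ be the integral of $j$, under $\lambda_i$, over the actions with first index $n$. Then $1\le\sum_{n\in\mathcal N}\omega_{i,n}\le2$. On $Q$ we can write
$$K_h\rho_i-c=\sum_{n\in\mathcal N}\omega_{i,n}\varphi_n+e_i,\qquad \|e_i\|_{L^1(Q)}\le4\zeta.$$
Indeed, $\rho_*-c$ contributes at most $2\zeta$, and smoothing $\rho_*$ contributes at most $\zeta/2$ by (8). The terms $w_\ell$ contribute at most $\zeta$. Replacing $K_hg_n$ by $\varphi_n$ contributes at most $\zeta/2$ by (6).

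Let $s_n=\alpha\sum_{i=\tau}^{k-1}\omega_{i,n}$, so that $s\le\sum_{n\in\mathcal N}s_n\le2s$. Without the errors $e_i$, the increments at each point of $Q$ would all have the same sign. Since $\sigma_\tau=0$ on $Q$ and clipping is nonexpansive,
$$\Big\|\sigma_k-\sum_{n\in\mathcal N}s_n(\varphi_n)_+\Big\|_{L^1(Q)}\le4\zeta s.$$
Choose $n'\in\mathcal N$ with $s_{n'}\ge s/2$. From (6), the disjointness of the cubes and $|g_m|\le\frac14$, we get
$$\langle\sigma_k,g_{n'}\rangle\le-\beta s/2+\zeta s\le-9\zeta s,\qquad |\langle\sigma_k,g_m\rangle|\le3\zeta s\quad(m\notin\mathcal N).$$
Also $|\sigma_k-\sigma_\tau|\le2Ms$ and $\|w_\ell\|_1\le\zeta/(2M)$. Therefore every action $(n,\ell,j)$ satisfies
$$\big|V_k(n,\ell,j)-V_\tau(n,\ell,j)+j\langle\sigma_k,g_n\rangle\big|\le\zeta s.\tag{10}$$

We can now compare scores at iteration $k$:

- An action $(n',\ell,1)$ with $u_\ell=u_h$ scores at least $v+8\zeta s$.
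- Every action whose first index is outside $\mathcal N$ scores at most $v+7\zeta s$.
- By (9), the safe action and $*$ score at most $v+2\zeta s$.

This closes the induction. The safe action is never used, so $\rho_k\ge M$ on $D$ for all $k$.

Suppose that $(n,\ell,1)$ is a maximizer at some $k>\tau$. Its score is at least $v+8\zeta s$, so (10) gives $-\langle\sigma_k,g_n\rangle\ge7\zeta s$. Then
$$0\ge V_k(n,\ell,2)-V_k(n,\ell,1)=-r_1-\langle\sigma_k,g_n\rangle>-1+7\zeta s.$$
If $\alpha k\ge1/\zeta$, then $\zeta s\ge1-2\zeta>\frac17$, a contradiction. From that iteration on, only actions with $j=2$ are used, and their reward is zero. This proves (b).

**Step 6: Imperfect updates and sampling.** Fix $h$, $\alpha$ and $T$, and take any sequence of population runs whose accuracies tend to zero. By compactness, along a subsequence the action laws converge weakly for every $k<T$.

By Step 3, the returns converge, the densities converge weak-$*$, and the functions $K_h\rho_k$ converge pointwise and boundedly. The multipliers therefore converge in $L^1(S)$ to those generated by the limiting laws. Hence the scores $V_k$ converge uniformly in $a$, and the limiting laws define an exact population run, to which (b) applies.

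Thus, for fixed $k\ge1/(\zeta\alpha)$, both $J(\pi_k)$ and $(M|D|-\int_D\rho_k)_+$ tend to zero with the accuracy, uniformly over population runs. By Lemma 2, the accuracy of a sampled run tends to zero in probability as $N\to\infty$ and $\epsilon\to0$. This proves (c). ∎

### A.5 Proof of Corollary 1

Let $K$ be a resolvent kernel. Since $K$ is even,
$$\int_E(\bar\rho-\rho_{\max})\le|E|^{1/2}W+(B+\|\rho_{\max}\|_\infty)\,\|1_E-K_h1_E\|_1,$$
and the same bound holds for $\int_E(\rho_{\min}-\bar\rho)$. The last norm tends to zero with $h$, so Theorem 1 gives consistency. For any other kernel, Theorem 2(a) and (c) show that the limiting return gap is at least $1-5\zeta$.

We use two standard facts (Sato, 1999). By the Lévy–Khintchine formula, $\psi(\xi)\le C(1+|\xi|^2)$. Also, an infinitely divisible law that is not a point mass has unbounded support.

The first fact gives $\hat K(\xi)\ge C'/(1+|\xi|^2)$, with $C'>0$, for every resolvent kernel. This excludes the Gaussian. The second fact, applied to $K=\int_0^\infty e^{-t}\mu_t\,dt$, excludes compact support.

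If a resolvent kernel is bounded, then $\int\hat Ke^{-t|\xi|^2}d\xi\le(2\pi)^d\|K\|_\infty$ for all $t>0$. So $\hat K$ is integrable. For $d\ge2$ this contradicts the lower bound on $\hat K$. ∎

### A.6 Proof of Theorem 3

By Lemma 2 it suffices to treat a population run. Let $R_k=\sum_{i<k}\rho_i$. Formula (3) gives
$$\alpha(K_hR_k-ck)\le\sigma_k\le\alpha K_hR_k.$$
For a feasible policy $\pi$, evenness of the kernel gives $\langle\sigma_k,\rho^\pi\rangle\le\alpha\langle R_k,K_h\rho^\pi\rangle\le\alpha ck$. Step 1 of the algorithm then implies $\langle\sigma_k,\rho_k\rangle\le1+\epsilon+\alpha ck$. Combining this with the lower bound on $\sigma_k$,
$$\langle K_hR_k,\rho_k\rangle\le2ck+(1+\epsilon)/\alpha.$$
Using evenness once more,
$$\langle K_hR_T,R_T\rangle=\sum_{k<T}\big(2\langle K_hR_k,\rho_k\rangle+\langle K_h\rho_k,\rho_k\rangle\big)\le2cT^2+\frac{2T(1+\epsilon)}\alpha+TB.$$
Dividing by $T^2$ completes the proof. ∎
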